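# A SHORT PROOF OF THE TRUONG–STONE RATES FOR FUNCTION ESTIMATION IN TIME SERIES

Claude

*Autonomous unpublished manuscript*

Truong and Stone (1992) found the rates at which local averages and local medians estimate a Lipschitz conditional mean or median function of a stationary $\alpha$-mixing series with a $d$-dimensional covariate. Under their density, moment and mixing conditions the pointwise rate is $n^{-1/(2+d)}$. With geometric mixing, this rate also holds on a compact set, in $L_2$ for the mean and in every $L_q$, $q<\infty$, for the median. With geometric mixing and, for the mean, a bounded response, the $L_\infty$ rate is $(n^{-1}\log n)^{1/(2+d)}$. We give a short proof of all these results under the original hypotheses, without quoting any inequality for mixing sequences. The exponential bound that is needed comes from truncating a product at 1, and one lemma then serves both estimators.

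*AMS subject classifications.* Primary 62G05; secondary 60E15, 62M10.

*Key words and phrases.* Strong mixing, local average, local median, exponential inequality, rate of convergence.

## 1. Statement of results.

The data are $n$ consecutive terms of a strictly stationary sequence $(\mathbf X_i,Y_i)$, $i\in\mathbb Z$, with values in $\mathbb R^d\times\mathbb R$. The function to be estimated, $\theta(\mathbf x)$, is either the mean or the median of $Y_0$ given $\mathbf X_0=\mathbf x$.

EXAMPLE. To forecast a real stationary series $(X_i)$ from $d$ consecutive values, $m$ steps ahead, take $\mathbf X_i=(X_{i+1},\dots,X_{i+d})$ and $Y_i=X_{i+d+m}$.

Fix a nonempty open set $U\subset\mathbb R^d$. The following hypotheses are those of Truong and Stone (1992), with their numbering. In them, $M_0,\dots,M_4$ and $\varepsilon_0$ are positive constants, and $\mathbf x,\mathbf x'$ range over $U$.

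CONDITION 1. $|\theta(\mathbf x)-\theta(\mathbf x')|\le M_0\|\mathbf x-\mathbf x'\|$, the norm being Euclidean.

CONDITION 2. $\mathbf X_0$ has a density $f$, and $M_1^{-1}\le f(\mathbf x)\le M_1$.

CONDITION 3. For each $j\ge1$, $\mathbf X_j$ has a conditional density $f_j(\cdot\mid\mathbf x)$ given $\mathbf X_0=\mathbf x$, and $M_2^{-1}\le f_j(\mathbf x'\mid\mathbf x)\le M_2$.

CONDITION 4. (i) $\sup_{\mathbf x\in U}E(|Y_0|^\nu\mid\mathbf X_0=\mathbf x)<\infty$ for some $\nu>2$.

(ii) $P(|Y_0|\le M_3\mid\mathbf X_0=\mathbf x)=1$.

(iii) Given $\mathbf X_0=\mathbf x$, $Y_0$ has a density that lies between $M_4^{-1}$ and $M_4$ on $(\theta(\mathbf x)-\varepsilon_0,\theta(\mathbf x)+\varepsilon_0)$.

Write $\mathscr F_k=\sigma((\mathbf X_i,Y_i):i\le k)$ and $\mathscr F^k=\sigma((\mathbf X_i,Y_i):i\ge k)$. The mixing coefficient $\alpha(j)$ is the supremum of $|P(A\cap B)-P(A)P(B)|$ over $A\in\mathscr F_0$ and $B\in\mathscr F^j$.

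CONDITION 5. (i) $\sum_{j\ge N}\alpha(j)=O(N^{-1})$.

(ii) $\sum_{j\ge N}\alpha(j)^{1-2/\nu}=O(N^{-1})$, with $\nu$ as in Condition 4(i).

(iii) $\alpha(N)=O(\rho^N)$ for some $\rho\in(0,1)$.

For a bandwidth $\delta_n>0$, let
$$I_n(\mathbf x)=\{i:1\le i\le n,\ \|\mathbf X_i-\mathbf x\|\le\delta_n\},\qquad N_n(\mathbf x)=\#I_n(\mathbf x).$$
The estimator $\hat\theta_n(\mathbf x)$ is the average of the $Y_i$, $i\in I_n(\mathbf x)$, when $\theta$ is the mean, and their median when $\theta$ is the median. Any measurable choice of sample median is allowed, as is any measurable convention when $N_n(\mathbf x)=0$.

Put $r=1/(2+d)$. The notation $a_n\sim b_n$ says that $a_n/b_n$ stays between two positive constants. The norms $\|\cdot\|_q$, $1\le q\le\infty$, are taken over a fixed compact set $C\subset U$, with $\|\cdot\|_\infty$ the supremum.

THEOREM 1. *Assume Conditions 1–3 and $\delta_n\sim n^{-r}$. For the mean assume Conditions 4(i) and 5(ii); for the median assume Conditions 4(iii) and 5(i). Then $\hat\theta_n(\mathbf x)-\theta(\mathbf x)=O_P(n^{-r})$ for each $\mathbf x\in U$.*

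THEOREM 2. *Assume Conditions 1–3 and 5(iii), and $\delta_n\sim n^{-r}$. For the mean assume Condition 4(i) and let $q=2$; for the median assume Condition 4(iii) and let $1\le q<\infty$. Then $\|\hat\theta_n-\theta\|_q=O_P(n^{-r})$.*

THEOREM 3. *Assume Conditions 1–3 and 5(iii), and $\delta_n\sim(n^{-1}\log n)^r$. For the mean assume Condition 4(ii); for the median assume Condition 4(iii). Then, for some constant $c>0$,*
$$P\big(\|\hat\theta_n-\theta\|_\infty\ge c(n^{-1}\log n)^r\big)\to0.$$

Section 2 contains three lemmas and the proofs for the mean. Section 3 obtains the results for the median from the same lemmas.

These theorems are due to Truong and Stone (1992), and the optimality of the rates to Stone (1980, 1982). The original proof has nine lemmas. It quotes an exponential inequality of Philipp (1982), makes separate uniform arguments for the two estimators, and needs a combinatorial bound on high moments for the $L_q$ rate of the median. Later treatments of uniform rates under $\alpha$-mixing include Masry (1996) and Hansen (2008) for regression, and Kong, Linton and Xia (2010) for $M$-estimators.

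The shortest route known to us from the later literature is to combine Davydov's (1968) covariance inequality with a ready-made Bernstein inequality. This moves the main work into the proof of the latter. The versions of Bosq (1998), Rio (1995) and Liebscher (1996) rest on couplings with independent variables, such as that of Bradley (1983). The version of Merlevède, Peligrad and Rio (2009) rests on a recursion over Cantor-type sets. Dedecker and Merlevède (2016) avoid coupling in a related deviation bound, by using a martingale approximation and a Rosenthal inequality.

The present proof is simpler in two respects. First, the exponential bound (Lemma 2) follows directly from the definition of $\alpha$ and the elementary inequality (2.3). The bound is of the same kind as those of Bosq, Rio and Liebscher; what we offer is its proof, which we have not seen elsewhere. Second, a large error in either estimator forces a sum with negative mean to be nonnegative, and one lemma (Lemma 3) controls this event. As a result, Theorems 1 and 3 need no estimates for $N_n(\mathbf x)$, and Theorem 2 needs no high moments.

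Several ingredients are borrowed. Alternate blocks go back to Bernstein, and truncation at 1 is a form of the stopping argument behind Ville's (1939) inequality. Lemma 1 is essentially Truong and Stone's variance bound, derived here from Hoeffding's covariance identity in the manner of Rio (1993). Locating an estimator by the sign of a monotone score is classical [Huber (1964)]. Truong and Stone use that device for the median, and they also enclose a moving ball between two fixed ones, as we do.

REMARK 1. Only the upper bound in Condition 3 and the lower bound in Condition 4(iii) will be used.

REMARK 2. Truong and Stone ask whether Condition 4(ii) in Theorem 3 can be relaxed to an exponential moment. Remark 3 shows that Condition 4(i) with $\nu>d+2$ is enough. Uniform rates for unbounded responses were obtained under other assumptions by Masry (1996) and Hansen (2008).

## 2. Estimation of the conditional mean.

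Write $\delta=\delta_n$ for either of the two bandwidths. We take $n$ so large that $\delta\le1/2$ and every ball of radius $2\delta$ centered in $C$ lies in $U$.

For a sequence of the form $\xi_i=\xi(\mathbf X_i,Y_i)$ and $2<\nu\le\infty$, let $[\xi]_\nu$ be the supremum over $\mathbf x\in U$ of the conditional $L_\nu$ norm of $\xi_0$ given $\mathbf X_0=\mathbf x$. When $\nu=\infty$, Condition 5(ii) is read as Condition 5(i). Condition 5(iii) implies Condition 5(ii) for every $\nu$.

If $V$ and $Z$ are nonnegative and square integrable, Fubini's theorem gives Hoeffding's identity
$$\operatorname{cov}(V,Z)=\int_0^\infty\!\!\int_0^\infty\big[P(V>y,Z>z)-P(V>y)P(Z>z)\big]\,dy\,dz.\tag{2.1}$$
The integrand is at most $\alpha(j)$ when $V$ is $\mathscr F_k$-measurable and $Z$ is $\mathscr F^{k+j}$-measurable. Mixing enters the proofs only in this way.

LEMMA 1. *Assume Conditions 2, 3 and 5(ii), with $2<\nu\le\infty$. Let $\xi_i=\xi(\mathbf X_i,Y_i)$ satisfy $[\xi]_\nu\le L$ and vanish unless $\mathbf X_i$ lies in a given ball of radius $2\delta$ contained in $U$. Then*
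$$\operatorname{var}(\xi_1+\dots+\xi_m)\le c_1m\delta^d,\qquad m\ge1,$$
*where $c_1>0$ depends only on $d,\nu,L,M_1,M_2$ and $\alpha(\cdot)$.*

PROOF. By treating positive and negative parts separately, we may take $\xi\ge0$. Put $h=\delta^d$, so that $E\xi_0^2=O(h)$. For $j\ge1$, the probability $P(\xi_0>y,\xi_j>z)$ is $O(h^2)$ by Conditions 2 and 3. By Markov's inequality it is also $O(h\max(y,z)^{-\nu})$ when $\nu<\infty$. Hence, with $a_j=\min(h^2,\alpha(j))$, (2.1) gives
$$\operatorname{cov}(\xi_0,\xi_j)\le O(1)\int_0^\infty\min(a_j,hu^{-\nu})\,u\,du=O\big(h^{2/\nu}a_j^{1-2/\nu}\big),$$
as is seen by splitting the integral where $hu^{-\nu}=a_j$. The final bound holds for $\nu=\infty$ too, since the integrand in (2.1) then vanishes outside $[0,L]^2$.

With $g=h^{1-2/\nu}$ and $N=\lceil1/g\rceil$,
$$\sum_{j\ge1}a_j^{1-2/\nu}\le Ng^2+\sum_{j>N}\alpha(j)^{1-2/\nu}=O(g).$$
The bounds on the covariances therefore sum to $O(h^{2/\nu}g)=O(h)$. □

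LEMMA 2. *Let $\xi_i=\xi(\mathbf X_i,Y_i)$ and $S=\xi_1+\dots+\xi_n$, and let $\ell$ be a positive integer. Assume that $|\xi_0|\le b$ almost surely and that $\operatorname{var}(\xi_1+\dots+\xi_m)\le mv$ for $m\le\ell$. Then, for $u>0$ and $0<\lambda\le1/(2b\ell)$,*
$$P(S-ES\ge u)\le2\exp(\lambda^2nv-\lambda u/2)+3n\alpha(\ell).\tag{2.2}$$

PROOF. Cut $\{1,\dots,n\}$ into consecutive blocks of length $\ell$, the last possibly shorter. If $S-ES\ge u$, then the odd blocks or the even blocks contribute at least $u/2$. Let $B_1,\dots,B_k$ be the centered block sums in one of these two families.

Since $|\lambda B_j|\le1$ and $e^z\le1+z+z^2$ for $|z|\le1$, the numbers $\mu_j=Ee^{\lambda B_j}$ satisfy $1\le\mu_j\le\exp(\lambda^2EB_j^2)$. Thus $\mu_1\cdots\mu_k\le\exp(\lambda^2nv)$, and $Z_j=e^{\lambda B_j}/\mu_j$ has mean 1 and values in $[0,3]$. Define
$$V_0=\exp(\lambda^2nv-\lambda u/2),\qquad V_j=V_{j-1}Z_j.$$
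Then $B_1+\dots+B_k\ge u/2$ implies $V_k\ge1$. Now
$$\min(1,V_j)\le\min(1,V_{j-1})+V_{j-1}1_{\{V_{j-1}<1\}}(Z_j-1),\tag{2.3}$$
because the right side equals $V_j$ if $V_{j-1}<1$ and equals 1 otherwise.

The expectation of the last term is the covariance of $V_{j-1}1_{\{V_{j-1}<1\}}\in[0,1]$ and $Z_j\in[0,3]$. These variables depend on observations at least $\ell$ steps apart, so (2.1) bounds their covariance by $3\alpha(\ell)$. Consequently
$$P(V_k\ge1)\le E\min(1,V_k)\le V_0+3k\alpha(\ell).$$
Adding the bounds for the two families gives (2.2). □

From now on $\ell=\lceil\log^2n\rceil$. Under Condition 5(iii), $n\alpha(\ell)$ tends to zero faster than any power of $1/n$.

LEMMA 3. *Assume Conditions 2, 3 and 5(ii), with $2<\nu\le\infty$. Let $t\ge\delta$, and let $\eta_i=\eta(\mathbf X_i,Y_i)$ satisfy*
$$[\eta]_\nu\le L,\qquad E(\eta_0\mid\mathbf X_0=\mathbf x)\le-t\quad\text{for }\mathbf x\in U.\tag{2.4}$$
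*For $\mathbf w\in C$, let $G$ be the event that $\sum_{I_n(\mathbf x)}\eta_i\ge0$ for some $\mathbf x$ with $\|\mathbf x-\mathbf w\|\le\delta^3$. There are positive constants $c_2$ and $n_0$, not depending on $t$, $\mathbf w$ or (for given $L$) $\eta$, such that the following hold for $n\ge n_0$.*

(i) $P(G)\le1/(c_2n\delta^dt^2)$.

(ii) *If also $t\le\delta\log n$, and $|\eta_0|\le1/(\delta\log^4n)$ almost surely on $\{\mathbf X_0\in U\}$, then*
$$P(G)\le2\exp(-c_2n\delta^dt^2)+3n\alpha(\ell).$$

PROOF. Let $K_i$ be the indicator of $\|\mathbf X_i-\mathbf w\|\le\delta$, and $J_i$ that of $\delta-\delta^3<\|\mathbf X_i-\mathbf w\|\le\delta+\delta^3$. Put
$$\xi_i=K_i\eta_i+J_i|\eta_i|,\qquad S=\xi_1+\dots+\xi_n.$$
If $\|\mathbf x-\mathbf w\|\le\delta^3$, then $I_n(\mathbf x)$ and $I_n(\mathbf w)$ differ only in indices with $J_i=1$, so $\sum_{I_n(\mathbf x)}\eta_i\le S$. Hence $G\subset\{S\ge0\}$.

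By Condition 2, $EK_0\sim\delta^d$ and $EJ_0=O(\delta^{d+2})$. Since $t\ge\delta$, there is a constant $c_3>0$ such that, for large $n$,
$$E\xi_0\le-tEK_0+LEJ_0\le-c_3t\delta^d.$$
Thus $G\subset\{S-ES\ge u\}$ with $u=c_3tn\delta^d$. Lemma 1, applied with $2L$, gives $\operatorname{var}(\xi_1+\dots+\xi_m)\le mv$ with $v=c_1\delta^d$. Take $c_2=c_3^2/(16c_1)$. Then (i) follows from Chebyshev's inequality.

For (ii), apply Lemma 2 with $b=2/(\delta\log^4n)$ and $\lambda=c_3t/(4c_1)$. This is allowed for large $n$, since $b\ell\lambda=O(1/\log n)$. The exponent in (2.2) equals $-c_2n\delta^dt^2$. □

To pass from small balls to all of $C$, choose a maximal $\delta^3$-separated subset $C_n$ of $C$. Each point of $C$ is within $\delta^3$ of $C_n$. Also $\#C_n=O(\delta^{-3d})$, so $\#C_n\le n^3$ for large $n$. Put
$$W_i=Y_i-\theta(\mathbf X_i),\qquad D_n(\mathbf x)=\max\big(0,\ \delta^{-1}|\hat\theta_n(\mathbf x)-\theta(\mathbf x)|-M_0\big).$$

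Now let $\theta$ be the conditional mean, and for $0<t\le1$ take
$$\eta_i=W_i-t.$$
Under Condition 4(i), or Condition 4(ii) with $\nu=\infty$, (2.4) holds with $L$ independent of $t$. By Condition 1, $W_i\ge Y_i-\theta(\mathbf x)-M_0\delta$ for $\mathbf x\in C$ and $i\in I_n(\mathbf x)$. Averaging over $i$ shows that, for $\mathbf x\in C$,
$$\hat\theta_n(\mathbf x)>\theta(\mathbf x)+M_0\delta+t\quad\Longrightarrow\quad\sum_{I_n(\mathbf x)}\eta_i\ge0.\tag{2.5}$$
This also holds when $I_n(\mathbf x)$ is empty, the sum then being zero. Replacing $Y_i$ by $-Y_i$ preserves all the conditions, so errors of the opposite sign are handled in the same way.

PROOF OF THEOREM 1. Take $C=\{\mathbf x\}$ and $t=a\delta$, with $a\ge1$ fixed. By (2.5) and Lemma 3(i), used for both signs,
$$P(D_n(\mathbf x)>a)\le\frac{2}{c_2a^2n\delta^{d+2}}$$
for large $n$. Since $n\delta^{d+2}\sim1$, it follows that $D_n(\mathbf x)=O_P(1)$. □

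PROOF OF THEOREM 2. Put $R_n(\mathbf x)=\sum_{I_n(\mathbf x)}W_i$. When $\mathbf x\in C$ and $N_n(\mathbf x)>0$,
$$|\hat\theta_n(\mathbf x)-\theta(\mathbf x)|\le M_0\delta+|R_n(\mathbf x)|/N_n(\mathbf x).\tag{2.6}$$
As $R_n(\mathbf x)$ has mean zero, Lemma 1 and Fubini's theorem give $E\|R_n\|_2^2=O(n\delta^d)$.

For $\mathbf w\in C_n$, let $-\xi_i$ be the indicator of $\|\mathbf X_i-\mathbf w\|\le\delta/2$, and let $p=-E\xi_0\sim\delta^d$. Apply Lemma 2 with $b=1$, $v=c_1\delta^d$, $u=np/2$ and $\lambda=1/(2\ell)$. For large $n$, the probability that at most $np/2$ of the $\mathbf X_i$ lie within $\delta/2$ of $\mathbf w$ is at most
$$2\exp\big(-np/(16\ell)\big)+3n\alpha(\ell)=o(n^{-3}),$$
uniformly in $\mathbf w$, because $np\sim n^{2r}$.

Every ball of radius $\delta$ centered in $C$ contains one of these smaller balls. Summing over $C_n$ therefore shows that, for some constant $c_4>0$, $\inf_CN_n\ge c_4n\delta^d$ with probability tending to 1. By (2.6),
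$$\|\hat\theta_n-\theta\|_2=O_P\big(\delta+(n\delta^d)^{-1/2}\big)=O_P(n^{-r}).\qquad\square$$

PROOF OF THEOREM 3. Here $\nu=\infty$, so $|\eta_0|\le L\le1/(\delta\log^4n)$ on $\{\mathbf X_0\in U\}$ for large $n$. Take $t=a\delta$. For $\mathbf w\in C$ and $1\le a\le\log n$, (2.5) and Lemma 3(ii), used for both signs, give
$$P\big(D_n(\mathbf x)>a\text{ for some }\mathbf x\in C\text{ with }\|\mathbf x-\mathbf w\|\le\delta^3\big)\le4\exp(-c_2a^2n\delta^{d+2})+6n\alpha(\ell).\tag{2.7}$$
Since $n\delta^{d+2}\sim\log n$, a sufficiently large constant $a$ makes the right side $O(n^{-4})$. Summing over $\mathbf w\in C_n$ yields
$$P\big(\|\hat\theta_n-\theta\|_\infty>(M_0+a)\delta\big)\to0.\qquad\square$$

REMARK 3. *For the mean, Theorem 3 remains true if Condition 4(ii) is replaced by Condition 4(i) with $\nu>d+2$.* To see this, put $b_n=1/(2\delta\log^4n)$ and $W_i'=W_i1_{\{|W_i|\le b_n\}}$. The event that $W_i'\ne W_i$ for some $i\le n$ with $\mathbf X_i\in U$ has probability $O(nb_n^{-\nu})$, which tends to zero because $\nu r>1$. Uniformly on $U$,
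$$|E(W_0'\mid\mathbf X_0=\mathbf x)|=O(b_n^{1-\nu})=o(\delta).$$
Hence, for large $n$ and $t=a\delta$, the variables $\eta_i=W_i'-t-\delta$ meet the hypotheses of Lemma 3(ii). Outside the event just described, (2.5) holds for them with $M_0+1$ in place of $M_0$. The last proof now applies, with the probability of that event added once at the end.

## 3. Estimation of the conditional median.

Now $\theta$ is the conditional median and $\hat\theta_n$ the local median, with $W_i$ and $D_n$ defined as before. Only the choice of $\eta$ changes. For $0<t\le\varepsilon_0$, take
$$\eta_i=M_4\big(1_{\{W_i>t\}}-\tfrac12\big).$$
Condition 4(iii) gives $P(W_0>t\mid\mathbf X_0=\mathbf x)\le\frac12-t/M_4$ on $U$. So (2.4) holds with $\nu=\infty$ and $L=M_4$.

If $\mathbf x\in C$ and $\hat\theta_n(\mathbf x)>\theta(\mathbf x)+M_0\delta+t$, then at least half of the $Y_i$, $i\in I_n(\mathbf x)$, exceed $\theta(\mathbf x)+M_0\delta+t$. Each of these has $W_i>t$, by Condition 1. So (2.5) holds as well. Errors of the opposite sign are again covered by changing $Y_i$ to $-Y_i$.

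PROOF OF THEOREMS 1 AND 3. The proofs in Section 2 used only (2.4), (2.5) and Lemma 3, with $t\le\delta\log n\to0$. They apply unchanged with $\nu=\infty$. For this value of $\nu$, the mixing hypothesis of Lemma 3 is Condition 5(i), as Theorem 1 requires. □

PROOF OF THEOREM 2. The derivation of (2.7) is valid for either bandwidth. Here $n\delta^{d+2}\sim1$, so for some constant $c_5>0$ the right side of (2.7) is at most
$$4e^{-c_5a^2}+6n\alpha(\ell),\qquad1\le a\le\log n.\tag{3.1}$$
Put $D_n^*=\min(D_n,\log n)$. Taking $a=\log n$ in (3.1) and summing over $C_n$ shows that $D_n=D_n^*$ throughout $C$ with probability tending to 1.

Next take $\mathbf w=\mathbf x$ in (2.7) and integrate (3.1). Uniformly in $\mathbf x\in C$,
$$E\big[D_n^*(\mathbf x)^q\big]\le1+\int_1^{\log n}qa^{q-1}\big[4e^{-c_5a^2}+6n\alpha(\ell)\big]\,da=O(1).$$
By Fubini's theorem and Markov's inequality, $\|D_n^*\|_q=O_P(1)$, and hence $\|D_n\|_q=O_P(1)$. Since $|\hat\theta_n-\theta|\le(M_0+D_n)\delta$, we conclude that $\|\hat\theta_n-\theta\|_q=O_P(n^{-r})$. □
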